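# Quadratic and higher-order convergence of Nesterov–Todd algorithms for strictly complementary symmetric optimization based on algebraic transformations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that algebraic transformations of the centring equation can be used to obtain high orders of convergence. We give two feasible interior-point algorithms for a symmetric cone of rank $r$. Both solve only Nesterov–Todd systems and need $O(\sqrt r\log(1/\epsilon))$ iterations from a well-centred start.

The first algorithm takes two full steps per iteration, belonging to two different transformations, in a neighbourhood of fixed width. Its iterates converge Q-quadratically if the optimal solution is unique and strictly complementary. An example shows that one such step cannot give a superlinear reduction of the error throughout a fixed neighbourhood.

The second algorithm uses a transformation with the unknown on both sides. For any integer $N\ge2$, it needs one factorization and at most $2N^2$ back-solves per iteration. If its proximity parameter is below an absolute constant, the duality gap converges with Q-order at least $N$ under strict complementarity alone.

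**KEYWORDS** Symmetric optimization; interior-point methods; algebraic equivalent transformation; Nesterov–Todd scaling; order of convergence

## 1. Introduction

Symmetric optimization (SO) contains linear optimization (LO), second-order cone optimization and semidefinite optimization (SDO). The standard interior-point methods (IPMs) for it use the scaling of Nesterov and Todd (NT) [1], whose Jordan-algebraic theory is due to Faybusovich [2] and Schmieta and Alizadeh [3].

Darvay [4] obtained new search directions by applying a function to the centring equation before linearizing it. Wang and Bai [5] carried his square root transformation over to SO. Takács and Darvay [6] first put the unknown on both sides of the equation, writing it as $v\circ v=v$, and then transformed both sides. These algorithms have the same order of iteration bound as the untransformed method. It is therefore natural to ask what a transformation can gain. We give an answer in terms of the order of convergence.

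For LO, the predictor–corrector method of Mizuno et al. [7] converges quadratically (Ye et al. [8], Mehrotra [9]), and reusing a factorization gives higher orders (Wright and Zhang [10]). For non-polyhedral cones, less is known about scale-invariant directions such as the NT direction. Kojima et al. [11] and Potra and Sheng [12] proved superlinear convergence under additional conditions on the iterates. The closest result to ours is that of Luo et al. [13]. For strictly complementary SDO problems, they obtained the order $2/(1+2^{-\ell})<2$ with a shrinking neighbourhood and $\ell+1$ NT factorizations per iteration. Nesterov and Tunçel [14] also tighten the neighbourhood. Sim [15] reviews the difficulty and treats feasibility problems. Local superlinear results for nondegenerate nonlinear SDO were given by Yamashita and Yabe [16].

Quadratic and higher orders are known for SDO with the direction of Alizadeh, Haeberly and Overton [17]; see Kojima et al. [18] and Preiß and Stoer [19]. Mohammad-Nezhad et al. [20] recently obtained high orders for that direction without strict complementarity, under a regularity condition on the predictor. However, this direction is not scale invariant, and it leads to nonsymmetric linear systems.

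We reach such orders with NT systems alone, on every symmetric cone, while keeping the $O(\sqrt r\log(1/\epsilon))$ bound.

1. Algorithm 1 alternates a classical full step with a full step of the square root transformation, in a fixed neighbourhood. If the solution is unique and strictly complementary, the gap and the iterates converge Q-quadratically (Theorem 7.4). These assumptions hold generically [21].
2. There are points from which these two steps square the error, whereas one step reduces it by at most a constant factor, whatever scalar transformation, target and step length are used (Proposition 4.1).
3. Algorithm 2 applies the two-sided idea of [6] to another form of the centring equation. With one factorization and at most $2N^2$ back-solves per iteration, its gap converges with Q-order at least $N$ (Theorem 7.7). This requires strict complementarity and a proximity parameter below an absolute constant, but neither uniqueness nor nondegeneracy.

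We know of no published NT method for SDO or SO that attains order two with a bounded number of factorizations per iteration.

Several ingredients come from earlier work. Choosing the smallest target for which a full step stays in the neighbourhood is the largest-step rule studied by Gonzaga [22]. Describing iterates through the scaling point is central in Permenter [23]. Our two-sided equation is the Chen–Harker–Kanzow–Smale equation [24] in NT-scaled variables. Its fixed-point iteration and the averaged version are the Peaceman–Rachford and Douglas–Rachford iterations [25]. The block rescaling of Section 7 is standard in the study of central paths [13,26].

Sections 2 and 3 contain the algebraic tools and the problem. Section 4 derives the search directions and Section 5 states the algorithms. Their complexity is established in Section 6 and their local convergence in Section 7. Section 8 concludes.

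## 2. Euclidean Jordan algebras and symmetric cones

We refer to Faraut and Korányi [27] for the standard facts below. Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$. We write $x\succeq0$ for $x\in K$ and $x\succ0$ for $x\in\operatorname{int}K$.

The inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ induces the norm $\|x\|$, and $\|x\|_\infty$ is the largest absolute value of an eigenvalue. Linear maps carry the operator norm, and $\Pi_W$ is the orthogonal projector onto $W$. Functions such as $x^{-1}$, $\sqrt x$ and $|x|$ are defined through the spectral decomposition.

Let $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. Their eigenvalues have the forms $(\lambda_i+\lambda_k)/2$ and $\lambda_i\lambda_k$, where the $\lambda_i$ are the eigenvalues of $x$. Hence

$$\|x\circ y\|\le\|x\|_\infty\|y\|\le\|x\|\,\|y\|.\tag{1}$$

For $g\succ0$, the map $P(g)$ preserves $K$, and

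$$P(g)^t=P(g^t),\qquad (P(g)x)^{-1}=P(g)^{-1}x^{-1},\qquad P(P(g)x)=P(g)P(x)P(g).$$

If $x,s\succeq0$ and $\langle x,s\rangle=0$, then $x$ and $s$ have a common Jordan frame and $x+s=|x-s|$.

**Lemma 2.1 (Lemma 3.2 in [2]; Lemma 30 in [3], in the form used in [6]):** *For $x,s\succ0$ there is a unique scaling point $w\succ0$ with $x=P(w)s$. With $\mu=\langle x,s\rangle/r$,*

$$\|(P(w)^{1/2}s)^2-\mu e\|\le\|x\circ s-\mu e\|.$$

**Lemma 2.2 (cf. Lemma 4.1 in [5]):** *A continuous path $(x(t),s(t))$ that starts in $\operatorname{int}K\times\operatorname{int}K$ and satisfies $x(t)\circ s(t)\succ0$ stays in $\operatorname{int}K\times\operatorname{int}K$.*

***Proof:*** If $x$ is singular, then $x\circ f=0$ for a nonzero idempotent $f$, so $\langle x\circ s,f\rangle=0$. The same argument applies to $s$. □

Put $\{x,y,z\}=x\circ(y\circ z)+z\circ(x\circ y)-y\circ(x\circ z)$. For invertible $w$,

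$$\{w,w^{-1},z\}=z,\qquad \{P(w)s,w^{-1},z\}=\{w,s,z\}.\tag{2}$$

The first identity holds because $L(w)$ and $L(w^{-1})$ commute. The second is its derivative in the direction $P(w)s$. For $z=e$ it reads $(P(w)s)\circ w^{-1}=w\circ s$.

Let $e_1$ be an idempotent, possibly zero, and put $e_0=e-e_1$ and $j=e_1-e_0$. The eigenspaces of $L(e_1)$ for $1,\frac12,0$ give the Peirce decomposition $V=V_1\oplus V_h\oplus V_0$. We write $x=x_1+x_h+x_0$. The spaces $V_1$ and $V_0$ are subalgebras, and

$$V_1\circ V_0=\{0\},\qquad (V_1\oplus V_0)\circ V_h\subseteq V_h,\qquad V_h\circ V_h\subseteq V_1\oplus V_0 .$$

Moreover, $j^2=e$ and $j\circ x=x_1-x_0$. The next lemma will control the components in $V_h$.

**Lemma 2.3:** *Let $\Gamma(x,y)=2x_h\circ y_1+2x_0\circ y_h$. For invertible $w$,*

$$\Gamma(w,w^{-1})=0,\qquad\Gamma(P(w)s,w^{-1})=\Gamma(w,s).\tag{3}$$

*For all real $\alpha,\alpha'$,*

$$\|\Gamma(x,y)-\alpha x_h-\alpha'y_h\|\le\|y_1-\alpha e_1\|\,\|x_h\|+\|x_0-\alpha'e_0\|\,\|y_h\|.\tag{4}$$

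***Proof:*** The multiplication rules give $\Gamma(x,y)=2\{x,y,e_1\}_h$, so (3) follows from (2). If $a\in V_1$ or $a\in V_0$, every eigenvalue of $2L(a)$ on $V_h$ is an eigenvalue of $a$. Both $2L(e_1)$ and $2L(e_0)$ are the identity on $V_h$. This gives (4). □

## 3. The SO problem

We study the pair

$$\min\{\langle c,x\rangle:Ax=b,\ x\succeq0\},\qquad\max\{b^Ty:A^Ty+s=c,\ s\succeq0\},$$

where $A$ is surjective and both problems are strictly feasible. We omit $y$ and write $z=(x,s)$. With $\mathcal L=\ker A$, the pairs satisfying the linear constraints form a translate of $\mathcal L\times\mathcal L^\perp$.

A feasible pair is optimal exactly when $\langle x,s\rangle=0$, and the feasible pairs with bounded gap form a bounded set. For $\mu>0$, the $\mu$-centre is the unique strictly feasible pair with $s=\mu x^{-1}$. An optimal pair is *strictly complementary* if $x+s\succ0$.

For a strictly feasible $z$ with scaling point $w$, define

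$$\mu=\frac{\langle x,s\rangle}r,\qquad v=\frac{P(w)^{-1/2}x}{\sqrt\mu}=\frac{P(w)^{1/2}s}{\sqrt\mu},\qquad\delta(z)=\|v^2-e\|.\tag{5}$$

Then $\|v\|^2=r$ and $\|v-e\|\le\delta(z)$. Let $\mathcal N(\beta)$ be the set of strictly feasible pairs with $\delta\le\beta$.

Any pair $z'$ satisfying the linear constraints has the scaled form

$$\tilde x'=\frac{P(w)^{-1/2}x'}{\sqrt\mu}=v+d_x,\qquad\tilde s'=\frac{P(w)^{1/2}s'}{\sqrt\mu}=v+d_s.\tag{6}$$

We use $u=\tilde x'+\tilde s'$ as its coordinate and write $z'=z[u]$. Indeed, with $\tilde{\mathcal L}=P(w)^{-1/2}\mathcal L$, the pair is determined by the *NT system*

$$d_x\in\tilde{\mathcal L},\qquad d_s\in\tilde{\mathcal L}^\perp,\qquad d_x+d_s=u-2v.\tag{7}$$

After $AP(w)A^T$ has been factorized, each $u$ costs one back-solve. With the reflection $R=2\Pi_{\tilde{\mathcal L}}-I$, we have

$$q(u):=\tilde x'-\tilde s'=R(u-2v).\tag{8}$$

Define

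$$H(u,u')=\tfrac14\big(u\circ u'-q(u)\circ q(u')\big).\tag{9}$$

This map is symmetric and affine in each argument, and $H(u,u)=\tilde x'\circ\tilde s'$. By (1),

$$\|H(u,u')-H(u,u'')\|\le\tfrac14\big(\|u\|_\infty+\|q(u)\|_\infty\big)\|u'-u''\|.\tag{10}$$

Taking the trace of $H(u,u)$ gives

$$\mu(z[u])=\sigma\mu,\qquad\text{where }\ \sigma=\langle v,u\rangle/r-1.\tag{11}$$

These constructions are scale invariant. If $(x,s)$ is replaced by $(Dx,D^{-1}s)$, where $D=P(g)$ and $g\succ0$, the scaling point becomes $Dw$. All scaled vectors are then multiplied by $P(Dw)^{-1/2}DP(w)^{1/2}$, which is an orthogonal automorphism of the algebra. Multiplying all primal or all dual vectors by a positive number does not change the scaled vectors. In particular, if $z[u]$ is strictly feasible, Lemma 2.1 gives

$$\delta(z[u])\le\|H(u,u)-\sigma e\|/\sigma.\tag{12}$$

## 4. Search directions from algebraic transformations

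In [6], the equation $\varphi(v\circ v)=\varphi(v)$ leads to

$$d_x+d_s=-2g(v)\circ g'(v)^{-1},\qquad g(t)=\varphi(t^2)-\varphi(t).\tag{13}$$

We need two members of this class.

- The function $\varphi(t)=\sum_{i\ge0}(t^{2^{-i}}-1)$ gives $g(t)=t^2-1$ and the classical direction. Its full step with target $\mu$ is $z[v+v^{-1}]$.
- Omitting the term $i=0$ gives $g(t)=t-1$ and Darvay's square root direction. Its full step with target $\tau^2\mu/4$ is $z[\tau e]$.

For any $\varphi$, any target and any common primal–dual step length, the new pair has the form $z[2v+f(v)]$ with a scalar function $f$. The following proposition limits what one such step can do.

**Proposition 4.1:** *Consider $\min\{X_{22}:X_{11}=1,\ X\succeq0\}$ over symmetric $2\times2$ matrices. Its unique optimal pair $z^*=(\operatorname{diag}(1,0),\operatorname{diag}(0,1))$ is strictly complementary. Fix $0<a<1$ and let $z_\mu$ be given by*

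$$X=\begin{pmatrix}1&\mu\\ \mu&(1-a)\mu\end{pmatrix},\qquad S=\begin{pmatrix}(1+a)\mu&0\\0&1\end{pmatrix}.$$

*Then $\delta(z_\mu)\to\sqrt2\,a$ as $\mu\to0$. There is $c_a>0$ such that, for all small $\mu$ and every function $f$,*

$$\|z_\mu[2v+f(v)]-z^*\|\ge c_a\|z_\mu-z^*\|.$$

***Proof:*** The eigenvalues of $v^2$ are those of $XS/\mu$, and they tend to $1\pm a$. Since they are distinct, $f(v)=\lambda v^{-1}-\alpha v$ for some real $\lambda,\alpha$. With the scaling matrix $W$, the step satisfies

$$\Delta X+W\Delta SW=\lambda\mu S^{-1}-\alpha X,\qquad\Delta X_{11}=\Delta S_{12}=\Delta S_{22}=0.$$

Put $\varrho=\lambda/(1+a)-\alpha$ and $\chi=W_{12}/W_{11}$. Then

$$\Delta S_{11}=\varrho/W_{11}^2,\qquad\Delta X_{12}=-\alpha\mu-\varrho\chi,\qquad\Delta X_{22}=\lambda\mu-\alpha X_{22}-\varrho\chi^2.$$

By the Cayley–Hamilton theorem, $W$ is a multiple of $X+\sqrt{\det XS}\,S^{-1}$. Hence

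$$\chi/\mu\to k:=\frac{1+a}{1+a+\sqrt{1-a^2}}.$$

Also, $WSW=X$ gives $W_{11}^{-2}=S_{11}+\chi^2$. Thus the new value of $(S_{11},X_{22},X_{12})/\mu$ is an affine function of $(\lambda,\alpha)$, whose coefficients converge to those of

$$\big((1-\alpha)(1+a)+\lambda,\ \ (1-\alpha)(1-a)+\lambda,\ \ 1-\alpha-k\varrho\big).\tag{14}$$

The first two entries vanish together only at $(\lambda,\alpha)=(0,1)$, where the third equals $k>0$. So (14) is injective and its image misses the origin. The images of nearby affine maps therefore stay a fixed distance from the origin. Since $\|z_\mu-z^*\|=O(\mu)$, the claim follows. □

Formula (14) also suggests a remedy. For $a=0$ it vanishes at $(\lambda,\alpha)=(\frac12,\frac32)$, which means $f(1)=-1$ and $f'(1)=-2$. The usual predictor $f(t)=-t$ has the wrong slope, while the square root step $z[e]$, with $f(t)=1-2t$, has the right one. Algorithm 1 removes the error represented by $a$ with a classical step and then takes a square root step.

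For Algorithm 2 we write the centring equation $H(u,u)=\sigma e$ with the unknown on both sides, as $u^2=q(u)^2+4\sigma e$. Taking square roots gives

$$u=\Phi_\sigma(u):=\sqrt{q(u)^2+4\sigma e}.\tag{15}$$

At a fixed point, the vectors $(u\pm q(u))/2$ are functions of $q(u)$, lie in $K$ and have product $\sigma e$. Thus a fixed point of $\Phi_1$ is the coordinate of the $\mu$-centre. The fixed points of $\Phi_0$ are exactly the coordinates of the optimal pairs. Subtracting squares, we obtain

$$\big(\Phi_\sigma(u)+\Phi_\sigma(u')\big)\circ\big(\Phi_\sigma(u)-\Phi_\sigma(u')\big)=\big(q(u)+q(u')\big)\circ R(u-u').\tag{16}$$

We also use the averaged map $\Psi(u)=\frac12\big(\Phi_0(u)+\Phi_0(\Phi_0(u))\big)$.

## 5. New primal–dual interior-point algorithms

The first algorithm uses the test

$$\|H(\tau e,\tau e)-\sigma e\|\le\frac\sigma8,\qquad\text{where }\ \tau=\frac{r(1+\sigma)}{\operatorname{tr}v}.\tag{17}$$

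After squaring, this is a quartic inequality in $\sigma$.

> **Algorithm 1.** *Let $\epsilon\ge0$ and $z^0\in\mathcal N(1/8)$.*
>
> $z:=z^0$;
>
> **while** $\langle x,s\rangle>\epsilon$ **do**
>
> 1. (*centring step*) compute $w,v$ at $z$ and set $z:=z[v+v^{-1}]$;
> 2. (*long step*) recompute $w,v$, find the smallest $\sigma\in[0,1]$ satisfying (17), and set $z:=z[\tau e]$.
>
> **end**

**Figure 1.** Algorithm with two full NT steps per iteration.

The second algorithm computes an estimate $u_c$ of the centre and an estimate $u_o$ of an optimal pair. It then moves along $u(t)=tu_c+(1-t)u_o$, subject to

$$\|H(u(t),u(t))-te\|\le\beta\,t^{N/(N-1)}.\tag{18}$$

After squaring, this is a polynomial inequality in $t^{1/(N-1)}$.

> **Algorithm 2.** *Let $\epsilon\ge0$, let $N\ge2$ be an integer, let $0<\beta\le1/72$ and $z^0\in\mathcal N(\beta)$.*
>
> $z:=z^0$;
>
> **while** $\langle x,s\rangle>\epsilon$ **do**
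>
> 1. compute $w,v$ and factorize $AP(w)A^T$;
> 2. set $u_c:=2v$, repeat $u_c:=\Phi_1(u_c)$ exactly $N-1$ times, and project $u_c$ orthogonally onto $\{u:\langle v,u\rangle=2r\}$;
> 3. set $u_o:=e$ and repeat $u_o:=u_o+e-2H(u_c,u_o)$ exactly $N-1$ times;
> 4. repeat $u_o:=\Psi(u_o)$ exactly $N(N-1)$ times;
> 5. project $u_o$ orthogonally onto $\{u:\langle v,u\rangle=r\}$; if then $\|u_o-v\|>1$, set $u_o:=v$;
> 6. find the smallest $\sigma\in[0,1]$ such that (18) holds on $[\sigma,1]$, and set $z:=z[u(\sigma)]$.
>
> **end**

**Figure 2.** Algorithm with one NT factorization per iteration.

Counting the final $q(u_c)$ and $q(u_o)$, an iteration of Algorithm 2 evaluates $q$ at most $2(N-1)+2N(N-1)+2=2N^2$ times. Each evaluation of $\Phi_\sigma$ also needs one spectral decomposition.

For both algorithms, $z^k$ denotes the pair after $k$ iterations, and $\mu_k=\mu(z^k)$.

## 6. Complexity of the algorithms

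Strict complementarity is not needed in this section. We begin with the standard estimate for the centring step.

**Lemma 6.1:** *If $z\in\mathcal N(1/8)$, then $z[v+v^{-1}]$ lies in $\mathcal N(1/64)$ and has the same gap as $z$.*

***Proof:*** Since $d_x\perp d_s$,

$$\|d_x\circ d_s\|\le\tfrac12\|v^{-1}-v\|^2\le\frac{\delta^2}{2(1-\delta)}\le\delta^2.$$

For $0\le\alpha\le1$ it follows that

$$(v+\alpha d_x)\circ(v+\alpha d_s)=(1-\alpha)v^2+\alpha e+\alpha^2d_x\circ d_s\succ0.$$

Now apply Lemma 2.2, (11) and (12). □

The next lemma gives two bounds for the long step. The second will yield quadratic convergence.

**Lemma 6.2:** *From $z\in\mathcal N(1/64)$, the long step is well defined and multiplies the gap by $\sigma$. The new pair lies in $\mathcal N(1/8)$ if $\sigma>0$ and is optimal if $\sigma=0$. If $u^*$ is the coordinate of any optimal pair, then*

$$\sigma\le1-\frac1{3\sqrt r}\qquad\text{and}\qquad\sigma\le20\|u^*-e\|.$$

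***Proof:*** Write $q=q(\tau e)$ and $H=(\tau^2e-q^2)/4$. Condition (17) implies $H\succeq\frac78\sigma e$. Hence $\tau e\pm q\succeq0$, strictly if $\sigma>0$. With (11) and (12), this proves the claims about the new pair. Since $\operatorname{tr}H=r\sigma$, the multiple of $e$ nearest to $H$ is $\sigma e$.

Put $\nu=\operatorname{tr}(v)/r$. Then $r(1-\nu^2)=\|v-\nu e\|^2\le\delta^2$. For $\sigma=1-1/(3\sqrt r)$,

$$\|H-\sigma e\|\le\frac{\|q\|^2}4=r\Big(\frac{\tau^2}4-\sigma\Big)=\frac{r(1-\sigma)^2/4+\sigma r(1-\nu^2)}{\nu^2}\le\frac{1/36+\delta^2}{1-\delta^2}<\frac1{12}\le\frac\sigma8.$$

So (17) has a smallest solution, and the first bound holds.

Let $\omega=\|u^*-e\|$. We may assume $\omega<1/20$. Put $\theta=18\omega$ and try $\tau=1+\theta$. With $q^*=q(u^*)$, formula (8) gives

$$q=(1-\theta)q^*+Rn,\qquad n=(1-\theta)(e-u^*)+2\theta(e-v),\qquad\|n\|\le2\omega.$$

Since $(q^*)^2=(u^*)^2$, we have $\|q^*\|_\infty\le1+\omega$ and

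$$\|q^2-(1-\theta)^2e\|\le\omega(2+\omega)+4\omega(1+\omega)+4\omega^2\le8\omega.$$

Thus $\|H-\theta e\|\le2\omega$. The corresponding $\sigma$ lies in $[16\omega,20\omega]$, and it satisfies $\|H-\sigma e\|\le2\omega\le\sigma/8$. □

We turn to Algorithm 2. Let $u^\mu$ be the coordinate of the $\mu$-centre.

**Lemma 6.3:** *From $z\in\mathcal N(\beta)$, an iteration of Algorithm 2 is well defined, and*

$$\|u_c-u^\mu\|\le(3\delta)^N,\qquad\|u_c-2v\|\le4\delta,\qquad\|H(u_c,u_c)-e\|\le2(3\delta)^N.\tag{19}$$

*It multiplies the gap by $\sigma\le1-\beta/(20\sqrt r)$. The new pair lies in $\mathcal N(\beta\sigma^{1/(N-1)})$ if $\sigma>0$ and is optimal if $\sigma=0$.*

***Proof:*** On the ball $\|u-2v\|\le3\delta$ we have $\|q(u)\|\le3\delta$. Since $\Phi_1(u)\succeq2e$, identity (16) shows that $\Phi_1$ has Lipschitz constant at most $3\delta/2$ there. Also $\Phi_1(2v)=2e$, so

$$\|\Phi_1(u)-2v\|\le2\delta+\tfrac92\delta^2\le3\delta.$$

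Hence $\Phi_1$ is a contraction of this ball, and its fixed point is $u^\mu$. The hyperplane in step 2 contains $u^\mu$. This proves the first two bounds in (19).

Both $u_c$ and $u^\mu$ satisfy $\|u\|_\infty\le3$ and $\|q(u)\|\le1$. The third bound therefore follows from (10) and $H(u^\mu,u^\mu)=e$.

Next,

$$H(u(t),u(t))-te=t^2\big(H(u_c,u_c)-e\big)+t(1-t)\big(2H(u_c,u_o)-e\big)+(1-t)^2H(u_o,u_o).\tag{20}$$

Step 5 ensures $\|u_o\|,\|q(u_o)\|\le2\sqrt r$. So the norm of (20) is at most

$$18\beta^2+5(1-t)\sqrt r+2(1-t)^2r.$$

For $0\le1-t\le\beta/(20\sqrt r)$ this is below $0.51\beta$, which is below $\beta t^2$. Hence (18) holds for these $t$.

The pair $z[u_c]$ is strictly feasible, because its scaled components are within $4\delta$ of $v$. Condition (18) makes $H(u(t),u(t))$ positive definite for $t>0$, and (11) gives $\mu(z[u(t)])=t\mu$. Lemma 2.2 and (12) now prove the remaining claims, with a limit if $\sigma=0$. □

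These three lemmas give the iteration bounds.

**Theorem 6.4:** *For $0<\epsilon<\langle x^0,s^0\rangle$, Algorithms 1 and 2 stop after at most*

$$\Big\lceil3\sqrt r\log\frac{\langle x^0,s^0\rangle}\epsilon\Big\rceil\qquad\text{and}\qquad\Big\lceil\frac{20\sqrt r}\beta\log\frac{\langle x^0,s^0\rangle}\epsilon\Big\rceil$$

*iterations, respectively.*

## 7. Local analysis of the algorithms

Throughout this section, we assume that a strictly complementary optimal pair exists. The notation $a\lesssim b$ means that $a$ is at most an *absolute* constant times $b$. Constants in $O(\cdot)$ may depend on the problem, the starting point and the parameters, but not on $\mu$ or the iteration.

A strictly complementary pair $(x^\circ,s^\circ)$ determines an idempotent $e_1$ such that $x^\circ$ is positive definite in $V_1$ and $s^\circ$ is positive definite in $V_0$. Put

$$F_1=\mathcal L\cap V_1,\qquad F_0=\mathcal L^\perp\cap V_0,\qquad F=F_1\oplus F_0.$$

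The optimal sets are the compact sets $K\cap(x^\circ+F_1)$ and $K\cap(s^\circ+F_0)$. The optimal pair is unique exactly when $F=\{0\}$.

Let $z^*=(x^*,s^*)$ be the analytic centre of the optimal set. Its components maximize the determinants of $V_1$ and $V_0$ over these two sets. After scaling by $P((x^*)^{-1/2}+(s^*)^{1/2})$, with the powers taken in the subalgebras, we may assume

$$x^*=e_1,\qquad s^*=e_0,\qquad e_1\perp F_1,\qquad e_0\perp F_0.$$

The last two relations are the optimality conditions of the analytic centre.

For a strictly feasible $z$, put $D=P(e_1+\mu^{-1/2}e_0)$ and

$$\bar x=Dx=x_1+\frac{x_h}{\sqrt\mu}+\frac{x_0}\mu,\qquad\bar s=\frac{D^{-1}s}\mu=\frac{s_1}\mu+\frac{s_h}{\sqrt\mu}+s_0.\tag{21}$$

This change of variables fixes every optimal pair, and $\langle\bar x,\bar s\rangle=r$. Let $\bar w$ be the scaling point of $(\bar x,\bar s)$. By scale invariance, we may compute all scaled vectors in these variables. Thus

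$$\bar x=P(\bar w)^{1/2}v,\qquad\bar s=P(\bar w)^{-1/2}v,\qquad\tilde{\mathcal L}=P(\bar w)^{-1/2}D\mathcal L.$$

The coordinate $u^*$ of $z^*$ satisfies

$$u^*=P(\bar w)^{-1/2}e_1+P(\bar w)^{1/2}e_0,\qquad q(u^*)=P(\bar w)^{-1/2}e_1-P(\bar w)^{1/2}e_0.\tag{22}$$

We write

$$\xi=\bar x-e,\qquad\eta=\bar s-e,\qquad\gamma(z)=\|\bar x_h\|+\|\bar s_h\|,\qquad\kappa=0.075.$$

Finally, let

$$U_h=\{y_h:y\in\mathcal L,\ y_0=0\},\qquad U_0=\{y_0:y\in\mathcal L\},\qquad\mathcal L_\infty=F_1\oplus U_h\oplus U_0,$$

and put $R_\infty=2\Pi_{\mathcal L_\infty}-I$. Note that $U_0$ is the orthogonal complement of $F_0$ in $V_0$.

The first lemma describes the neighbourhood for small $\mu$.

**Lemma 7.1:** *There is $M\ge1$, depending on the problem, such that the following hold for every $z\in\mathcal N(1/8)$ with sufficiently small $\mu$, where $\zeta=\delta(z)+M\sqrt\mu$.*

(a) *$\|\bar w^{\pm1}-e\|\le\kappa$, and $\|\bar x^{\pm1}-e\|,\|\bar s^{\pm1}-e\|\le2\kappa$.*

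(b) *$\|\bar w^{\pm1}-e\|,\ \|\xi\|,\ \|\eta\|,\ \|R-R_\infty\|\lesssim\zeta$.*

(c) *$\|\bar x_h+\bar s_h\|\ge\gamma(z)/\sqrt2-O(\sqrt\mu)$.*

(d) *$\eta_1\perp F_1$ and $\xi_0\perp F_0$. Moreover, $\operatorname{dist}(\xi_1,F_1)+\operatorname{dist}(\eta_0,F_0)=O(\sqrt\mu\,\gamma(z)+\mu)$.*

***Proof:*** From $\langle x-e_1,s-e_0\rangle=0$ we get

$$\operatorname{tr}x_0+\operatorname{tr}s_1=r\mu.\tag{23}$$

Since $x$ and $s$ are bounded, the elements $\bar x,\bar s\in K$ have bounded traces and are therefore bounded.

Choose a basis of $\mathcal L$ consisting of a basis of $F_1$, preimages in $V_1\oplus V_h$ of a basis of $U_h$, and preimages of a basis of $U_0$. Apply $D$, $\sqrt\mu D$ and $\mu D$ to the three groups. This gives a basis of $D\mathcal L$ within $O(\sqrt\mu)$ of a fixed basis of $\mathcal L_\infty$. Hence

$$\|\Pi_{D\mathcal L}-\Pi_{\mathcal L_\infty}\|=O(\sqrt\mu).\tag{24}$$

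We have $\bar x-e_1\in D\mathcal L$ and $\bar s-e_0\perp D\mathcal L$. Also $e_0\in\mathcal L_\infty$ and $e_1\perp\mathcal L_\infty$. Thus $\xi$ and $\eta$ lie within $O(\sqrt\mu)$ of $\mathcal L_\infty$ and $\mathcal L_\infty^\perp$, respectively. Taking components in $V_h$ proves (c). For large enough $M$, we also obtain

$$|\langle\xi,\eta\rangle|\le M\sqrt\mu\,(\|\xi\|+\|\eta\|).$$

On the other hand,

$$\langle\xi,\eta\rangle=2r-\langle v,\bar w+\bar w^{-1}\rangle=\|v-e\|^2-\langle v,(\bar w^{1/2}-\bar w^{-1/2})^2\rangle.$$

With $a=\|\bar w^{1/2}-\bar w^{-1/2}\|$, it follows that

$$\lambda_{\min}(v)\,a^2\le\|v-e\|^2+M\sqrt\mu\,(\|\xi\|+\|\eta\|).\tag{25}$$

Since $\delta\le1/8$, we have $\lambda_{\min}(v)\ge0.935$, $\|v-e\|\le0.065$ and $\|v^{-1}-e\|\le0.07$. So $a\le0.068$ for small $\mu$. Consequently,

$$\|\bar w^{\pm1/2}\|_\infty\le1.04,\qquad\|\bar w^{\pm1}-e\|\le1.04a\le0.071.$$

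Each of $\bar x^{\pm1},\bar s^{\pm1}$ has the form $g+P(g)^{1/2}(v^{\pm1}-e)$ with $g\in\{\bar w,\bar w^{-1}\}$. This proves (a) and also $\|\xi\|,\|\eta\|\le1.1(a+\delta)$. Substituting the last bound in (25) gives $a\lesssim\zeta$.

In particular, $\|P(\bar w)^{\pm1/2}-I\|\lesssim\zeta$. A linear map within $t\le1/2$ of the identity changes the projector of any subspace by at most $2t$. Together with (24), this proves (b), provided $M$ also exceeds the constant in (24).

The orthogonality relations in (d) follow from $s-e_0\perp\mathcal L$, $x-e_1\in\mathcal L$, $e_1\perp F_1$ and $e_0\perp F_0$. The map $y\mapsto y_h+y_0$ on $\mathcal L$ has kernel $F_1$, so

$$\operatorname{dist}(x-e_1,F_1)=O(\|x_h\|+\|x_0\|).$$

This, its dual counterpart and (23) complete the proof of (d). □

The next lemma is the main estimate for Algorithm 1. It concerns the ratio

$$B(z)=\frac{\gamma(z)}{\sqrt\mu}=\frac{\|x_h\|+\|s_h\|}\mu.$$

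The bound for the long step holds however small $\sigma$ is.

**Lemma 7.2:** *Let $\mu$ be sufficiently small. A centring step from $z\in\mathcal N(1/8)$ to $z'$ satisfies*

$$B(z')\le1.6B(z)+O(1).$$

*A long step from $z\in\mathcal N(1/64)$ to $z'$ with $\sigma>0$ satisfies*

$$B(z')\le0.5B(z)+O(1).$$

***Proof:*** Write $w$ for $\bar w$, and put $\gamma=\gamma(z)$, $\gamma'=\gamma(z')$ and

$$m=\|w_h\|+\|(w^{-1})_h\|,\qquad n=\|\bar s_h\|+\|(\bar s^{-1})_h\|.$$

By (3), we have $\Gamma(w,w^{-1})=0$, $\Gamma(\bar x,w^{-1})=\Gamma(w,\bar s)$ and $\Gamma(\bar s,\bar s^{-1})=0$. Applying (4) with $\alpha=\alpha'=1$ and Lemma 7.1(a), we get

$$\|w_h+(w^{-1})_h\|\le\kappa m,\qquad\|w_h-(w^{-1})_h\|\le(1+\kappa)\gamma+2\kappa m,\qquad\|\bar s_h+(\bar s^{-1})_h\|\le2\kappa n.$$

Therefore $m\le(1+\kappa)\gamma+3\kappa m$ and $n\le2\gamma+2\kappa n$, which gives

$$m\le1.4\gamma,\qquad n\le2.4\gamma.\tag{26}$$

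The centring step leaves $\mu$ unchanged and satisfies

$$\bar x'+P(w)\bar s'=\bar x+\bar s^{-1}.\tag{27}$$

Applying $\Gamma(\cdot,w^{-1})$ and using (3), we obtain

$$\Gamma(\bar x',w^{-1})+\Gamma(w,\bar s')=\Gamma(w,\bar s)+\Gamma(\bar s^{-1},w^{-1}).$$

Estimate the four terms by (4), using Lemma 7.1(a) at both $z$ and $z'$. The vector $w_h+(w^{-1})_h$ cancels, so

$$\|\bar x'_h+\bar s'_h\|\le\kappa\gamma'+4\kappa m+3\kappa n\le\kappa\gamma'+0.96\gamma.$$

Since $1/\sqrt2-\kappa>0.63$, Lemma 7.1(c) gives $\gamma'\le1.6\gamma+O(\sqrt\mu)$. This is the first claim.

For the long step, put $X=Dx'$ and $S=\mu^{-1}D^{-1}s'$, where $D$ and $\mu$ belong to $z$. Then $X+P(w)S=\tau w$, and (3) gives

$$\Gamma(X,w^{-1})+\Gamma(w,S)=0.$$

The variables (21) of $z'$ are formed with $\sigma\mu$. Hence

$$X_h=\sqrt\sigma\,\bar x'_h,\qquad S_h=\sqrt\sigma\,\bar s'_h,\qquad X_0=\sigma\bar x'_0,\qquad S_1=\sigma\bar s'_1.$$

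Apply (4) with $(\alpha,\alpha')=(1,\sigma)$ to the first term and with $(\sigma,1)$ to the second. We get

$$\sqrt\sigma\,\|\bar x'_h+\bar s'_h\|\le\sigma\|w_h+(w^{-1})_h\|+\kappa\sqrt\sigma\,\gamma'+2\kappa\sigma m\le\kappa\sqrt\sigma\,\gamma'+0.315\,\sigma\gamma.$$

Lemma 7.1(c) at $z'$ now gives $\gamma'\le0.5\sqrt\sigma\,\gamma+O(\sqrt{\sigma\mu})$. Dividing by $\sqrt{\sigma\mu}$ proves the second claim. □

When the solution is unique, the centring step removes the errors in $V_1$ and $V_0$ up to $O(\mu)$.

**Lemma 7.3:** *Let $F=\{0\}$, and let $z\in\mathcal N(1/8)$ satisfy $B(z)=O(1)$. Then an iteration of Algorithm 1 from $z$ has $\sigma=O(\mu)$.*

***Proof:*** We may assume that $\mu$ is small. Let $z'$ be the centred pair. By Lemma 7.2, $B(z')=O(1)$. Lemma 7.1(d) shows that $\xi_1,\eta_0,\xi'_1,\eta'_0$ are $O(\mu)$.

Call a bounded vector *almost diagonal* if its component in $V_h$ is $O(\sqrt\mu)$. The product of two such vectors $y,y'$ is almost diagonal, and

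$$(y\circ y')_0=y_0\circ y'_0+O(\mu).$$

By (26), the vectors $\bar w,\bar s,\bar s^{-1},\bar s'$ are almost diagonal. Write (27) as

$$\bar x'=\bar s^{-1}-P(\bar w)(\bar s'-\bar s).$$

Since $\bar s'_0-\bar s_0=O(\mu)$, the component of the last term in $V_0$ is $O(\mu)$. From $\bar s\circ\bar s^{-1}=e$ and $\bar s_0=e_0+O(\mu)$, we get $(\bar s^{-1})_0=e_0+O(\mu)$. Hence $\xi'_0=O(\mu)$. Interchanging the primal and dual problems gives $\eta'_1=O(\mu)$.

We have shown that $\xi',\eta'=O(\sqrt\mu)$ and $j\circ\xi',\,j\circ\eta'=O(\mu)$. By Lemma 2.1, $\delta(z')=O(\sqrt\mu)$. So $g=\bar w'-e$ is $O(\sqrt\mu)$, by Lemma 7.1(b).

Expanding $\bar x'=P(e+g)\bar s'$ gives $2g=\xi'-\eta'+O(\mu)$. Expanding (22) at $z'$ then gives

$$u^*=e-j\circ g+O(\mu)=e+O(\mu).$$

The result follows from Lemma 6.2. □

**Theorem 7.4:** *Assume strict complementarity and run Algorithm 1 with $\epsilon=0$. Either it stops at an optimal pair, or the distance of $z^k$ from the optimal set is $O(\mu_k)$. In the second case, if the optimal pair is also unique, then*

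$$\mu_{k+1}=O(\mu_k^2),\qquad\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

***Proof:*** By Section 6, $\mu_k\to0$. For large $k$, Lemma 7.2 gives

$$B(z^{k+1})\le0.8B(z^k)+O(1),$$

so $B(z^k)$ is bounded. By (23) and Lemma 7.1(d), $z^k$ lies within $O(\mu_k)$ of

$$(e_1+\Pi_{F_1}\xi_1,\ e_0+\Pi_{F_0}\eta_0).$$

This pair is optimal by Lemma 7.1(a).

If $F=\{0\}$, Lemma 7.3 gives $\mu_{k+1}=O(\mu_k^2)$. We have just shown that $\|z^k-z^*\|=O(\mu_k)$, and (23) gives $\mu_k=O(\|z^k-z^*\|)$. This proves the last claim. □

For $a\le1/12$ and small $\mu$, the points of Proposition 4.1 lie in $\mathcal N(1/8)$ and have bounded $B$. By Lemmas 7.1–7.3, the two steps of Algorithm 1 reduce their error to $O(\mu^2)$. No single step of the class (13) reduces it to $o(\mu)$.

We now analyse Algorithm 2, without assuming uniqueness. Put

$$\tilde F=P(\bar w)^{-1/2}F_1\oplus P(\bar w)^{1/2}F_0,\qquad\mathcal A=u^*+\tilde F.$$

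The two summands are orthogonal, since they lie in $\tilde{\mathcal L}$ and $\tilde{\mathcal L}^\perp$. The next lemma shows that $\Psi$ contracts strongly towards $\mathcal A$.

**Lemma 7.5:** *There is an absolute constant $C\ge5$ with the following property. In the setting of Lemma 7.1, suppose that $\zeta\le C^{-2}$. Then*

$$\|u^*-e\|\le C\zeta,\qquad\|q(u^*)-j\|\le C\zeta.$$

*If $\|u-u^*\|\le5\zeta$ and $u^\circ$ is the orthogonal projection of $u$ onto $\mathcal A$, then $z[u^\circ]$ is optimal and*

$$\|\Psi(u)-u^\circ\|\le C\zeta\,\|u-u^\circ\|.$$

***Proof:*** It suffices to prove the bounds with $\lesssim$, for $\zeta$ below an absolute constant. For $i=0,1$,

$$\|P(e+g)e_i-e_i\|\le2\|g\|+3\|g\|^2.$$

The first two bounds therefore follow from (22) and Lemma 7.1(b). The same lemma gives $\|\Pi_{\tilde F}-\Pi_F\|\lesssim\zeta$.

We have $z[u^\circ]=(e_1+f_1,e_0+f_0)$, with $f_i\in F_i$ and $\|f_i\|\le5(1+\kappa)\zeta<1$. This pair is optimal, so $\Phi_0(u^\circ)=u^\circ$.

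Let $T=L(j)R_\infty$. It equals $I$ on $F$, it equals $-I$ on the orthogonal complement of $F$ in $V_1\oplus V_0$, and it vanishes on $V_h$. Hence

$$\tfrac12(T+T^2)=\Pi_F.$$

If $\|u'-u^*\|\le15\zeta$, then $\|q(u')-j\|\lesssim\zeta$, and so

$$\|\Phi_0(u')-e\|\le\|q(u')^2-e\|\lesssim\zeta.$$

Insert these bounds and $\|R-R_\infty\|\lesssim\zeta$ into (16), applied to $u'$ and $u^\circ$. This gives

$$\|\Phi_0(u')-u^\circ-T(u'-u^\circ)\|\lesssim\zeta\,\|u'-u^\circ\|.\tag{28}$$

Put $n=u-u^\circ$. By (28), $\|\Phi_0(u)-u^\circ\|\le2\|n\|\le10\zeta$. Thus (28) applies to $\Phi_0(u)$ as well as to $u$, and

$$\|\Psi(u)-u^\circ-\Pi_Fn\|\lesssim\zeta\|n\|.$$

Finally, $n\perp\tilde F$ implies $\|\Pi_Fn\|=\|(\Pi_F-\Pi_{\tilde F})n\|\lesssim\zeta\|n\|$. □

From now on, $C$ is the constant of Lemma 7.5, and $\beta_0=10^{-3}C^{-2}$. The following lemma bounds the reduction in one iteration.

**Lemma 7.6:** *Let $\beta\le\beta_0$, and let $z\in\mathcal N(\beta)$ have sufficiently small $\mu$. Then Algorithm 2 chooses $\sigma$ with*

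$$\sigma^{1/(N-1)}\le\frac{13}\beta(6C\delta)^N+O(\mu).$$

***Proof:*** We may assume $\zeta\le2\beta_0$. We first show that

$$\|2H(u^\mu,u^*)-e\|=O(\mu).\tag{29}$$

Let $(e+\xi^\mu,e+\eta^\mu)$ be the $\mu$-centre in the variables (21). Lemma 7.1(b) gives $\xi^\mu,\eta^\mu=O(\sqrt\mu)$. Therefore

$$\xi^\mu+\eta^\mu=-\xi^\mu\circ\eta^\mu=O(\mu).$$

By Lemma 7.1(d), for $i=0,1$ the vector $\xi^\mu_i$ lies within $O(\mu)$ of both $F_i$ and $F_i^\perp$. Hence $j\circ\xi^\mu=O(\mu)$.

Let $(y,y^{-1})$ be the scaled form (6) of the centre, so that $y=P(\bar w)^{-1/2}(e+\xi^\mu)$. Let $(\tilde x^*,\tilde s^*)$ be the scaled form of $z^*$. By (9) and (2),

$$2H(u^\mu,u^*)-e=\tilde x^*\circ y^{-1}+y\circ\tilde s^*-e=\big(\tilde x^*+P(y)\tilde s^*-y\big)\circ y^{-1}.$$

The second factor is bounded. The first is the image under $P(\bar w)^{-1/2}$ of

$$e_1+P(e+\xi^\mu)e_0-e-\xi^\mu=-j\circ\xi^\mu+P(\xi^\mu)e_0=O(\mu).$$

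This proves (29). With (10) and (19), it follows that

$$\rho_0:=\|2H(u_c,u^*)-e\|\le2(3\delta)^N+O(\mu).$$

So we can choose $M'$, depending only on the problem, such that

$$(C\zeta)^N+2\rho_0\le\rho:=(3C\zeta)^N+M'\mu.$$

Since $\sqrt\mu\le\zeta\le2\beta_0$, we have $C\zeta\le1/2$, and $\rho\le\zeta$ for small $\mu$.

*Step 3.* The map iterated in this step is affine, with linear part

$$n\mapsto(e-u_c/2)\circ n+\tfrac12q(u_c)\circ Rn.$$

By (19), the linear part has norm at most $5\delta\le C\zeta$. The map moves $u^*$ by $\rho_0$. Since $\|e-u^*\|\le C\zeta$, step 3 ends with

$$\|u_o-u^*\|\le(C\zeta)^N+2\rho_0\le\rho.$$

*Step 4.* By Lemma 7.5, each application of $\Psi$ multiplies the distance from $\mathcal A$ by at most $C\zeta\le1/2$. It moves the point by at most twice its current distance from $\mathcal A$. By induction, all the points stay within $5\rho\le5\zeta$ of $u^*$, so the lemma remains applicable. At the end, there is an optimal coordinate $u^\circ$ with

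$$\|u_o-u^\circ\|\le(C\zeta)^{N(N-1)}\rho\le\rho^N,\qquad\|u_o-u^*\|\le5\rho.$$

*Step 5.* By (11), the hyperplane contains $u^\circ$ and $u^*$, so the projection preserves both bounds. Also $\|u_o-v\|\le(C+6)\zeta<1$, so $u_o$ is not reset.

*Step 6.* Using (10), (19) and $H(u^\circ,u^\circ)=0$, we obtain

$$\|H(u_c,u_c)-e\|\le\rho,\qquad\|2H(u_c,u_o)-e\|\le11\rho,\qquad\|H(u_o,u_o)\|\le2\rho^N.$$

By (20), the left side of (18) is at most $11t\rho+2\rho^N$. Write $t=\lambda^{N-1}$. For $13\rho/\beta\le\lambda\le1$,

$$11t\rho+2\rho^N\le13\lambda^{N-1}\rho\le\beta\lambda^N,$$

so (18) holds. Hence $\sigma^{1/(N-1)}\le13\rho/\beta$. Since $N\ge2$, we have $\rho\le(6C\delta)^N+O(\mu)$, and the lemma follows. □

**Theorem 7.7:** *There is an absolute constant $\beta_0>0$ with the following property. Assume strict complementarity, let $N\ge2$ be an integer and let $0<\beta\le\beta_0$. Then Algorithm 2 with $\epsilon=0$ either stops at an optimal pair or satisfies*

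$$\mu_{k+1}=O(\mu_k^N).$$

*In the second case, its iterates converge to the analytic centre $z^*$ of the optimal set, with $\|z^{k+1}-z^*\|=O(\mu_k)$.*

***Proof:*** Define $\lambda_k$ by $\mu_{k+1}=\lambda_k^{N-1}\mu_k$. Lemma 6.3 gives $\mu_k\to0$ and $\delta(z^k)\le\beta\lambda_{k-1}$. For large $k$, Lemma 7.6 yields

$$\frac{\lambda_k}{\mu_k}\le13(6C)^N\beta^{N-1}\frac{\lambda_{k-1}^N}{\mu_k}+O(1)=78C(6C\beta)^{N-1}\frac{\lambda_{k-1}}{\mu_{k-1}}+O(1).$$

The coefficient is at most $468C^2\beta<1/2$. Thus $\lambda_k=O(\mu_k)$, which gives $\mu_{k+1}=O(\mu_k^N)$.

Finally, (21) and Lemma 7.1(b) give

$$\|z^{k+1}-z^*\|=O\big(\delta(z^{k+1})+\sqrt{\mu_{k+1}}\big)=O(\mu_k).\qquad\square$$

## 8. Conclusion

Near a strictly complementary solution, different transformations of the centring equation remove different Peirce components of the error. When the solution is unique, the classical step handles the components in $V_1$ and $V_0$. The square root step handles the component in $V_h$, which is absent in LO. Alternating the two gives Q-quadratic convergence with two full NT steps in a fixed neighbourhood.

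A two-sided transformation gives any prescribed Q-order of the gap with one NT factorization per iteration, under strict complementarity alone. Both algorithms keep the $O(\sqrt r\log(1/\epsilon))$ bound.

The results assume exact arithmetic, and the constants in the local rates depend on the problem. Unlike Algorithm 1, Algorithm 2 demands better centrality as its steps become longer. Its threshold $\beta_0$ is independent of the problem, the rank and the order, but we have not computed its value.
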